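\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\avg}[1]{\Big\langle #1\Big\rangle}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\Pop}{\mathsf{Pop}}
\newcommand{\High}{\mathsf{High}}
\newcommand{\Low}{\mathsf{Low}}
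\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\mmc}{mmc}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\supp}{supp}

\title{The Price of Adversarial Robustness for Symmetric Norms\\ on Turnstile Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of adversarial robustness for symmetric norms on insertion-deletion (turnstile) streams. Recent work gave robust $(1+\eps)$-approximations to the moments $F_p$ for $p\le 2$, and a weak equivalence between robust streaming and oblivious sketching of norms, in which the approximation factor grows with the size of the sketch. Let $s$ be the oblivious space complexity of a symmetric norm on $\mathbb{R}^n$. We show that: (1) the norm has an adversarially robust $(1+\eps)$-approximation in $s^{3/2}\cdot\poly(1/\eps,\log n)$ bits, (2) the exponent $3/2$ is optimal, because the sum of a top-$N$ norm and a multiple of the $L_1$ norm can have oblivious complexity $\tilde\Theta(n^{2/5})$ and robust complexity $\tilde\Theta(n^{3/5})$, and (3) the exponent drops to $1$ for symmetric norms of bounded cotype. The lower bound is unconditional and applies to all streaming algorithms, linear or not. Both bounds come from comparing the rate at which an adversary can expose the coordinates that an algorithm has sampled with the rate at which the algorithm can learn replacements from the adversary's own updates.
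\end{abstract}

\section{Introduction}
A streaming algorithm reads a long sequence of updates to a vector $\bx\in\mathbb{Z}^n$ and reports a statistic of $\bx$ while storing far fewer than $n$ words. Almost all such algorithms are randomized, and their classical analysis is \emph{oblivious}: the stream is chosen before the random bits are drawn. This analysis gives no guarantee when the source of the data reacts to the reported values. We ask how much more memory is needed in that case.

\paragraph{Adversarially robust streaming.}
The vector $\bx$ starts at zero. Each of $m=\poly(n)$ updates adds a positive or negative integer of magnitude at most $\poly(n)$ to one coordinate. The algorithm publishes an estimate after each update. A computationally unbounded adversary, who sees the estimates but not the memory, then chooses the next update.

\begin{definition}[\cite{BJWY22}]
An algorithm is an adversarially robust $(1+\eps)$-approximation to a norm $\|\cdot\|$ if, against every adversary, with high probability each estimate lies in $(1\pm\eps)\|\bx\|$, where $\bx$ is the current vector.
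\end{definition}

\paragraph{Symmetric norm estimation.}
A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Examples are the $L_p$, top-$k$, Orlicz, Lorentz and $k$-support norms. The oblivious complexity of this class is known. Building on the level-set method of \cite{IW05}, the work of \cite{BBC17} showed that a symmetric norm $\calX$ has space complexity $\mmc(\calX)^2$ up to $\poly(1/\eps,\log n)$ factors, where $\mmc$ is the maximum modulus of concentration.

Much less is known against an adaptive adversary. Linear sketches of sublinear dimension can be broken \cite{HW13,GLW24,GLW25}. The estimator-corrector-learner framework of \cite{GLW26a} avoids these attacks and approximates $F_2$ within $1+\eps$ in polylogarithmic space; it is combined with adaptive data analysis in \cite{GLL26}. For a general norm, the framework gives a $2^{\bigO{C}}$-approximation with an $n^{1/C}$ overhead in space \cite{GLW26a,CGMS26}.

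Our starting point is the paper of Gribelyuk, Lin, Woodruff, Yu and Zhou \cite{GLW26b}, which obtains $(1+\eps)$-approximations to $F_p$ for all $p\in[0,2]$. It also proves a \emph{weak equivalence}: a norm with an $s$-bit linear sketch of approximation $D$ has a robust algorithm, with advice, of space $\poly(s,\log n)$ and approximation $\bigO{sD}$. This raises the question of whether a strong equivalence holds, in which both accuracy and space are preserved. The separations known to us do not rule this out. They concern restricted algorithms \cite{HW13,GLW24,GLW25}, search problems \cite{CGS22}, or an estimation problem that depends on the order of the stream \cite{KMNS21}.

\subsection{Our Contributions}
We answer this question for symmetric norms. Accuracy can always be preserved. Space cannot, and in the worst case it is raised to the power $3/2$.

Let $\Phi(j)$ be the norm of a vector with $j$ ones and $n-j$ zeros. For $\mu\ge1$, define
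\[
s_\calX=\max_{1\le a\le b\le n}\frac{\Phi(a)^2/a}{\Phi(b)^2/b},
\qquad
\kappa_\calX(\mu)=\max\left\{\frac ba:\ a,b\in[n],\ \Phi(b)\le\mu\,\Phi(a)\right\}.
\]
The first parameter equals $\mmc(\calX)^2$ up to logarithmic factors (Lemma~\ref{lem:norms}), so it is the oblivious space complexity. The second measures the longest range over which $\Phi$ is nearly flat.

\paragraph{An algorithm for every symmetric norm.}
As in \cite{BBC17}, the norm is given by an oracle that evaluates it on succinctly described vectors.

\begin{restatable}[Robust symmetric norm estimation]{theorem}{thmupper}\label{thm:upper}
For every symmetric norm $\calX$ on $\mathbb{R}^n$ and every $\eps\in(0,1)$, there is an adversarially robust $(1+\eps)$-approximation on turnstile streams of length $\poly(n)$ that uses
\[
s_\calX\cdot\sqrt{\kappa_\calX(\mu)}\cdot\poly\left(\tfrac1\eps,\log n\right)
\]
bits, where $\mu=\poly(1/\eps,\log n)$. In particular, $s_\calX^{3/2}\cdot\poly(1/\eps,\log n)$ bits suffice.
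\end{restatable}

The polynomials do not depend on the norm, and we have not optimized them. The space includes all stored random bits, and no embedding is needed as advice.

\paragraph{A matching lower bound.}
Write $x_1^*\ge x_2^*\ge\cdots$ for the absolute values of the entries of $\bx$ in decreasing order.

\begin{restatable}[The exponent $3/2$ is optimal]{theorem}{thmlower}\label{thm:lower}
For every sufficiently large integer $k$, there are $N=\Theta(\sqrt k)$ and $n=\Theta(k^{5/2})$ such that the symmetric norm
\[
\|\bx\|_\calX=\sum_{j=1}^N x_j^*+\frac1k\|\bx\|_1
\]
on $\mathbb{R}^n$ has $s_\calX=\Theta(k)$, while every adversarially robust $(1+\frac1{10})$-approximation on streams of length $\bigO{n^{7/5}}$ uses $\Omega(k^{3/2})$ bits.
\end{restatable}

This norm therefore has oblivious complexity $\tilde\Theta(n^{2/5})$ and robust complexity $\tilde\Theta(n^{3/5})$. The lower bound holds even if all frequencies stay in $\{0,1,2\}$, the algorithm has a free random string and unlimited time, and each estimate need only be correct with probability $2/3$. A separation for a natural turnstile estimation problem was asked for in \cite{GLW24} and proved there for linear sketches. Theorem~\ref{thm:lower} gives one against all algorithms.

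\paragraph{A strong equivalence under bounded cotype.}
A norm has \emph{cotype $q$ with constant $C$} if $(\sum_i\|\bx_i\|^q)^{1/q}\le C\,\E\|\sum_i\pm\bx_i\|$ for all finite families of vectors, with independent uniform signs. This condition prevents $\Phi$ from being flat.

\begin{restatable}[Strong equivalence]{corollary}{corcotype}\label{cor:cotype}
Fix constants $q$ and $C$. Every symmetric norm of cotype $q$ with constant $C$ has an adversarially robust $(1+\eps)$-approximation in $s_\calX\cdot\poly(1/\eps,\log n)$ bits. For $L_p$ with constant $p>2$, this is $n^{1-2/p}\cdot\poly(1/\eps,\log n)$.
\end{restatable}

Theorem~\ref{thm:upper} is thus tight in the worst case and for norms of bounded cotype. It is not tight for every norm: for $L_\infty$ it exceeds the cost of storing $\bx$. We leave a norm-by-norm characterization open.

\subsection{Technical Overview}

\subsubsection{Estimating Intersections}
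Both theorems concern the following problem. A set $Z$ of size $M$ goes by. It is followed by adaptively chosen sets $Q$ of size $M$, each meeting $Z$ in at most $N=M/k$ elements, and we must estimate $|Q\cap Z|$ within $\eps N$. Against an oblivious adversary, about $k$ samples from $Z$ suffice.

\paragraph{Where the exponent comes from.}
Suppose we store $S$ samples. A query meets about $S/k$ of them, so we can add noise of about that size to their count. The noise hides whether a given element is sampled until it has appeared in about $(S/k)^2$ queries. After that the sample is spent. A replacement can only come from the queries, in which just one element in $k$ belongs to $Z$, and an element must appear about $k$ times to be picked up again. The sample can sustain itself when $(S/k)^2\ge k$, that is, when $S\ge k^{3/2}$.

\paragraph{Delegating spent elements.}
The algorithms of \cite{GLW26a,GLW26b} restart their recursion whenever a learner errs, and so pay a polynomial in its mistake bound. Here that bound is about $k^2$, which we cannot afford. Our recursion is instead on how often an element has been used.

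We answer from the sample of $Z$, and hand over each spent element to a perceptron. The perceptron is stored as a sample of its own updates, drawn with fresh coins. It is corrected by a second copy of the same structure, which contains only the spent elements and pays for a use only when it reports a mistake. If an element is spent after $k\cdot\poly(1/\eps,\log m)$ uses, then each copy is used at most half as much as the one before. Hence $\bigO{\log m}$ copies suffice.

\subsubsection{From Norms to Intersections}
To estimate a symmetric norm, it is enough to count the coordinates above various thresholds. We split the stream into dyadic blocks and telescope the count twice, over the last and over the first block in which a coordinate changes noticeably. Each term is then an intersection between an old block and a recent one.

There is one obstacle. Many coordinates of $\bx_t-\bx_\tau$ may be above the threshold even though few coordinates of $\bx_t$ or $\bx_\tau$ are. The terms would then be too large to estimate accurately. We detect this event and put the offending coordinates on a blacklist, which changes at most $k$ times.

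\subsubsection{The Lower Bound}
The adversary runs an interactive fingerprinting attack \cite{HU14,SU15} for $k^2$ rounds, and stops using an element once the answers correlate with it. To stay accurate, the algorithm must come to depend on a constant fraction of $Z$. It can remember few elements from the start, so it must find the others in the queries. For each element this is an instance of the needle problem \cite{AMOP08,LZ23,BGL24}. We prove a direct-sum bound that allows for the adversary's feedback: in $k^2$ rounds, an $S$-bit algorithm finds only $\bigO{S+k}$ needles.

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\cnt_\bx(v)=|\{i:|x_i|\ge v\}|$. High probability means $1-n^{-C}$ for any desired constant $C$. The notation $\tilde\Theta$ hides factors of $\polylog n$.

Let $H=\lceil\log_2m\rceil+2$. For $t\ge1$, let $t^-$ be obtained by deleting the lowest $1$ from the binary expansion of $t$. The \emph{ancestors} of $t$ are $t,t^-,(t^-)^-,\ldots,0$. Each $t\le m$ has at most $H$ ancestors, and at most $H$ integers $t\le m$ have the same $t^-$. The integers with ancestor $\tau$ form an interval that starts at $\tau$.

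Our algorithms flip some coins with real biases. Rounding these to $\polylog(n/\eps)$ bits changes the law of an execution by at most $1/\poly(n)$, and we ignore this.

\subsection{Preliminaries for Symmetric Norms}
Let $\mathfrak b_j$ and $\mathfrak m_j$ be the maximum and the median of the norm on the Euclidean unit sphere of $\mathbb{R}^j$. Then $\mmc(\calX)=\max_{j\le n}\mathfrak b_j/\mathfrak m_j$.

\begin{theorem}[Theorems 1.1 and 1.2 and Lemma 3.12 of \cite{BBC17}]\label{thm:bbc}
On oblivious turnstile streams, with success probability $0.99$, a symmetric norm can be approximated within $1\pm\eps$ in $\mmc(\calX)^2\poly(1/\eps,\log n)$ bits, and approximation within $1\pm\frac16$ requires $\Omega(\mmc(\calX)^2)$ bits. Moreover, $\Omega(\mathfrak m_j/\sqrt{\log n})\le\Phi(j)/\sqrt j\le\bigO{\mathfrak m_j}$.
\end{theorem}

\begin{lemma}\label{lem:norms}
Every symmetric norm has the following properties.
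\begin{enumerate}
\item If $C\ge1$ and $\cnt_\by(v)\le C\cnt_\bx(v)$ for all $v>0$, then $\|\by\|\le C\|\bx\|$.
\item $\Phi(j)$ is nondecreasing, $\Phi(j)/j$ is nonincreasing, and $x_j^*\le\|\bx\|/\Phi(j)$.
\item $\kappa_\calX(\mu)\le\mu^2s_\calX$.
\item $s_\calX$ and $\mmc(\calX)^2$ agree up to $\polylog n$ factors.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sum_{i\le j}y_i^*=\int_0^\infty\min(j,\cnt_\by(v))\,dv\le C\sum_{i\le j}x_i^*$ for all $j$. Symmetric norms are monotone under weak majorization \cite[Chapter IV]{Bha97}, which gives (1). Item (2) follows from (1), and (3) from the definitions.

For (4), sort a Euclidean unit vector. Its entries in positions $[a,2a)$ are at most $1/\sqrt a$, so this block has norm at most $\Phi(a)/\sqrt a$. Hence $\mathfrak b_j$ is within a factor $\bigO{\log n}$ of $\max_{a\le j}\Phi(a)/\sqrt a$. Now apply the last part of Theorem~\ref{thm:bbc}.
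\end{proof}

We also use subsampling followed by CountSketch, as in \cite{IW05}. Call an integer vector \emph{$(M,b,\gamma)$-readable} if at most $M$ of its entries exceed $\gamma/8$ in absolute value, and the squares of the other entries sum to at most $bM\gamma^2$.

\begin{lemma}\label{lem:read}
Let $M$ be a power of two, $b\ge1$, $\gamma>0$ and $\zeta\in(0,1)$, with $M,b,1/\zeta\le\poly(n)$. There are $K=\bigO{\log n}$ and a set $\calR$ of seeds of $\polylog n$ bits with the following properties. Each $r\in\calR$ specifies a set $U_r\subseteq[n]$ and a linear sketch of $b\polylog n$ bits. The sketch of $\bd$ determines a $K$-sparse integer vector $\Read_r(\bd)$ supported in $U_r$. For uniform $r$:
\begin{enumerate}
\item each $i$ lies in $U_r$ with probability $1/M$;
\item a fixed set of size at most $3M$ has at most $K$ elements in $U_r$, except with probability $\zeta$;
\item a fixed readable $\bd$ has $|\Read_r(\bd)_i-d_i|\le\gamma$ for all $i\in U_r$, except with probability $\zeta$.
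\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=\lceil\log_2(3/\zeta)\rceil$ and $K=2(q+3)$, and choose $U_r$ by a $q$-wise independent hash function. A sum of $q$-wise independent $[0,1]$-valued variables with total mean $a$ has $q$-th moment at most $(a+q)^q$, as one sees by expanding the power one factor at a time. It therefore exceeds $2(a+q)$ with probability at most $\zeta/3$. This gives (2). It also shows that, except with probability $2\zeta/3$, at most $K$ large entries of a readable $\bd$ are sampled and the sampled small entries have total square at most $2(b+q)\gamma^2$.

CountSketch \cite{CCF04} with $\bigO{B\log(n/\zeta)}$ counters estimates all entries of a vector within $B^{-1/2}$ times the $L_2$ norm outside its $B$ largest entries, except with probability $\zeta/3$. Apply it to $\bd$ restricted to $U_r$ with $B=\lceil128(b+q)\rceil$, so that the error is at most $\gamma/8$. Round the estimates on $U_r$ to integers, which at most doubles the error, and replace those of magnitude at most $\gamma/2$ by zero. Only large entries survive, and the error is at most $\gamma$. If more than $K$ entries survive, return the zero vector.
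\end{proof}

\section{Robust Intersection Estimation}\label{sec:inter}
In this section, we solve the set problem from the overview. We state it in terms of the limited access to the sets that a stream will provide.

\begin{definition}[Intersection game]
Let $k\le M$ and $m$ be positive integers, and let $N=M/k$. An adversary maintains a subset $Z$, initially empty, of a universe $\calC$ of \emph{cells}, and asks at most $m$ queries. Between queries it may insert and delete cells. Each insertion occupies a previously unused one of $M$ \emph{insertion slots}. A query is a set $Q\subseteq\calC$ with $|Q\cap Z|\le N$, whose cells occupy distinct positions in a new array of $M$ \emph{query slots}.

The algorithm marks some insertion slots before the game and some query slots before each query. It receives the cells placed in marked slots, and is told when the cell in a marked insertion slot is deleted. It can test whether a cell that it stores belongs to the current query. The adversary sees only the answers. The \emph{cost} is the largest number of current marks and stored cells, counted with multiplicity.
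\end{definition}

\begin{theorem}\label{thm:game}
For $\eps,\delta\in(0,1)$, there is an algorithm that, with probability $1-\delta$, answers every query with $|Q\cap Z|\pm\eps N$ at cost $k^{3/2}\poly(1/\eps,\log(mM/\delta))$. It uses $\polylog(mM/(\eps\delta))$ further bits per mark or stored cell.
\end{theorem}

\subsection{A Subroutine for Testing on a Hidden Sample}
We need to run many threshold tests on a sample, paying only for positive outcomes, and separately for each element. Per-element budgets appear in \cite{KMS21,CSS25}, and payment for positive outcomes only is the target-charging technique of \cite{CL23}. The step from privacy to accuracy follows \cite{BNS16,HKM20}. We give a direct proof of the version we use.

Let $\Omega$ be a finite set of \emph{tokens} with fixed weights $\omega_c>0$. Given $\eta,\delta\in(0,1)$, $E>0$ and $\Lambda,T\ge1$, set
\[
\Gamma=\ln\frac{7T|\Omega|}{\delta},\qquad
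\rho=\frac{20\Gamma^2\sqrt\Lambda}{\eta^2E},\qquad
b=\frac{\eta}{10\Gamma\sqrt\Lambda}.
\]
Assume that $\rho\omega_c\le1$ for all $c$. Each token is \emph{held} independently with probability $\pi_c=\rho\omega_c$, and $\xi_c$ is the indicator of this event. A \emph{test} of the inequality $\sum_cg_c\omega_c\ge\theta$, with coefficients $g_c\in[-1,1]$, \emph{flags} with probability $1/(1+e^{-u})$, where $u=b(\sum_cg_c\xi_c-\rho\theta)$. Running it requires only the coefficients of held tokens. A test that flags \emph{charges} every token with $g_c\ne0$, whether held or not.

\begin{lemma}\label{lem:test}
Suppose at most $T$ tests are run, each determined by the earlier outcomes and by independent randomness. Suppose no execution charges a token more than $\Lambda$ times. With probability $1-\delta$, every test satisfies
\begin{align*}
\textstyle\sum_cg_c\omega_c&\ge\textstyle\theta-\eta\left(E+\sum_c|g_c|\omega_c\right)&&\text{if it flags,}\\
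\textstyle\sum_cg_c\omega_c&\le\textstyle\theta+\eta\left(E+\sum_c|g_c|\omega_c\right)&&\text{if it does not,}
\end{align*}
and every test that does not flag has $\sum_cg_c\xi_c\le\rho(\theta+E)$.
\end{lemma}
\begin{proof}
Fix the independent randomness. We first show that the outcomes reveal little about any one $\xi_c$. Fix the other indicators, and let $P,P'$ be the laws of the outcome sequence for the two values of $\xi_c$, in either order. Put $a=2\Gamma/\eta$ and $b'=5a^2b^2=1/(5\Lambda)$. Then $a\ge1$ and $b'\le ab\le1/5$.

A test with $g_c=0$ does not change the likelihood ratio $P/P'$. For another test, let $p$ be its probability of flagging under $P$, let $F$ indicate a flag, and let $d=u-u'\in[-b,b]$ be the difference between its two values of $u$. The test multiplies the likelihood ratio by $X=(1-p+pe^{-d})e^{dF}$. Given the past,
\[
\E_P\big[X^ae^{-b'F}\big]=(1-p+pe^{-d})^a(1-p+pe^{ad-b'})
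\le\exp\Big(p\big[a(e^{-d}-1)+e^{ad-b'}-1\big]\Big)\le1.
\]
The last step uses $e^y-1\le y+y^2$ for $|y|\le1$, which bounds the bracket by $ab^2-b'+4a^2b^2\le0$. At most $\Lambda$ of these tests flag, so $\E_P[(P/P')^a]\le e^{b'\Lambda}\le2$. By Markov's inequality, $P/P'>1+\eta$ has $P$-probability at most $2e^{-\Gamma}$.

Thus $\E_Pf\le(1+\eta)\E_{P'}f+2e^{-\Gamma}$ for every $[0,1]$-valued function $f$ of the outcomes. Averaging over the other indicators gives $|\E[f\mid\xi_c=1]-\E f|\le\eta\E f+2e^{-\Gamma}$. For $[-1,1]$-valued $f$, splitting into positive and negative parts gives
\begin{equation}\label{eq:corr}
\E[f\cdot(\xi_c-\pi_c)]\le\eta\pi_c\E|f|+4e^{-\Gamma}.
\end{equation}

Let $\mathcal E$ be the event that some test violates its displayed inequality. This event is determined by the outcomes. On $\mathcal E$, take the first such test, and let $f_c=g_c$ if it flagged and $f_c=-g_c$ otherwise. Off $\mathcal E$, let $f_c=0$. Define
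\[
\Delta=\sum_c\big(f_c(\xi_c-\pi_c)-\eta\pi_c|f_c|\big).
\]
Then $\Delta\ge-2|\Omega|$ always, $\Delta=0$ off $\mathcal E$, and $\E\Delta\le4|\Omega|e^{-\Gamma}$ by \eqref{eq:corr}.

Let $\mathcal F$ be the event that some test flags with $u<-\Gamma$ or fails to flag with $u>\Gamma$. It has probability at most $Te^{-\Gamma}$. On $\mathcal E\setminus\mathcal F$ we have $\Delta\ge\rho\eta E-\Gamma/b=\Gamma/b\ge1$. Hence
\[
\Pr[\mathcal E\cup\mathcal F]\le4|\Omega|e^{-\Gamma}+(2|\Omega|+1)Te^{-\Gamma}\le\delta.
\]
The last assertion holds off $\mathcal F$, because $\Gamma/b\le\rho E$.
\end{proof}

\subsection{The Cascade of Learners}
We first describe a process on all cells, and then simulate it using only the held tokens. Set
\[
\eta=\frac1{\lceil30H/\eps\rceil},\qquad\lambda=\frac\eta k,\qquad\Lambda=\frac{72H^2}{\eta^2\lambda}.
\]
Note that $\lambda M=\eta N$.

\paragraph{Levels and stacks.}
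The set $Z$ is partitioned into $Y_0,\ldots,Y_H$, and a newly inserted cell joins $Y_0$. Each element of $Z$ is a token of weight $1$. In addition, at each level $\ell<H$ every cell $c$ has a stack, initially empty, of tokens of weight $\lambda$. Let $w_\ell(c)$ be the weight of this stack, let $w_H=0$, and put
\[
y_\ell=\mathbf 1_{Y_\ell}+w_\ell.
\]
For a set $B$ of cells, $w_\ell(B)$ and $y_\ell(B)$ denote sums over $B$. The learner $w_\ell$ tries to imitate $y_{\ell+1}$ using two operations.
\begin{itemize}
\item $\Push_\ell(B)$ puts a new token on the level-$\ell$ stack of each cell of $B$. If the weight of a stack then exceeds $H-\ell$, its bottom token is dropped.
\item $\Pop_\ell(B)$ removes the top token, if there is one, from the stack of each cell of $B$ at \emph{each} of the levels $0,\ldots,\ell$.
\end{itemize}
Both $w_\ell$ and $y_{\ell+1}$ therefore take values in $[0,H-\ell]$.

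\paragraph{Correctors.}
Let $B$ be the current query $Q$ or the whole universe $\calC$. Put $N_Q=N$ and $N_\calC=M$, so that $|Z\cap B|\le N_B$. Define the \emph{gap} and the \emph{load} by
\[
D_\ell(B)=w_\ell(B)-y_{\ell+1}(B),\qquad L_\ell(B)=N_B+w_\ell(B)+y_{\ell+1}(B).
\]
Let $\High_\ell(B)$ test $D_\ell(B)\ge3\eta L_\ell(B)$, and let $\Low_\ell(B)$ test $-D_\ell(B)\ge3\eta L_\ell(B)$. After division by $2$, these inequalities have token coefficients in $[-1,1]$.

All tests are run as in Lemma~\ref{lem:test}, with accuracy $\eta/2$, with $E=N$, with failure probability $\delta/2$, and with charge bound $2(H+1)\Lambda$. We call the tests \emph{correct} if the conclusion of that lemma holds. In that case, with the sign $+$ for $\High$ and $-$ for $\Low$,
\begin{equation}\label{eq:flag}
\text{a flag implies }\pm D_\ell(B)\ge2\eta L_\ell(B),\qquad
\text{no flag implies }\pm D_\ell(B)\le4\eta L_\ell(B).
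\end{equation}

\begin{algorithm}[!htb]
\caption{Answering a query $Q$ in the intersection game}\label{alg:game}
\begin{algorithmic}[1]
\For{$\ell=H-1,\ldots,0$}\Comment{Learn}
\State while $\Low_\ell(Q)$ flags, do $\Push_\ell(Q)$
\State while $\High_\ell(Q)$ flags, do $\Pop_\ell(Q)$
\EndFor
\State for $j=0,1,\ldots,3/\eta$, test $y_0(Q)\le j\eta N$; at the first flag, stop and answer $j\eta N$\label{line:answer}
\For{$\ell=H-1,\ldots,0$}\Comment{Free memory}
\State while $\High_\ell(\calC)$ flags, do $\Pop_\ell(\calC)$
\EndFor
\State test $\sum_\ell w_\ell(\calC)\ge4HM$\label{line:audit}
\State retire (remove) every stack token that has been charged at least $\Lambda$ times
\State move to $Y_{\ell+1}$ every element of $Y_\ell$ charged at least $\Lambda$ times since it joined $Y_\ell$\label{line:move}
\end{algorithmic}
\end{algorithm}

The procedure is Algorithm~\ref{alg:game}. Training a learner through noisy tests goes back to \cite{HR10}, and freeing memory by a global decrement to \cite{MG82}. The algorithm \emph{aborts} if a while loop flags more than $H/\lambda$ times, if line~\ref{line:answer} never flags, if line~\ref{line:audit} flags, or if line~\ref{line:move} would move an element out of $Y_H$.

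During one query, a token takes part in at most six while loops, so it is charged at most $6H/\lambda+2\le\Lambda$ times. It is therefore charged at most $2\Lambda$ times at any one level. This verifies the charge bound in every execution.

\paragraph{Algorithm analysis.}
We first deal with accuracy and with the first three ways to abort.

\begin{lemma}\label{lem:accuracy}
If the tests are correct, then every answer is within $\eps N$ of $|Q\cap Z|$, and the algorithm can abort only in line~\ref{line:move}.
\end{lemma}
\begin{proof}
After $H/\lambda$ consecutive pushes we have $w_\ell=H-\ell\ge y_{\ell+1}$ on $Q$. After $H/\lambda$ consecutive pops we have $w_\ell(B)=0$. By \eqref{eq:flag}, no loop flags again after that many steps.

When the two learning loops of level $\ell$ have ended, $|D_\ell(Q)|\le4\eta L_\ell(Q)$. This is immediate if there was no pop. Otherwise the gap was at least $2\eta N$ before the last pop, which lowered it by at most $\lambda M=\eta N$, so it is still positive. The learning loops of smaller levels do not change this gap or load.

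If $y_{\ell+1}(Q)\le2N$, then $L_\ell(Q)\le5N+|D_\ell(Q)|$, and so $|D_\ell(Q)|\le25\eta N$. Since $y_\ell(Q)=|Q\cap Y_\ell|+y_{\ell+1}(Q)+D_\ell(Q)$, downward induction gives
\[
\big|y_\ell(Q)-|Q\cap(Y_\ell\cup\cdots\cup Y_H)|\big|\le25\eta N(H-\ell)
\qquad\text{and}\qquad y_\ell(Q)\le2N.
\]
Each test in line~\ref{line:answer} has error at most $\frac32\eta N$. So one of them flags, and the answer is within $3\eta N$ of $y_0(Q)$. The total error is at most $28\eta HN\le\eps N$.

The same induction, for upper bounds only and with $\calC,M$ in place of $Q,N$, shows that $y_\ell(\calC)\le2M$ for all $\ell$ when line~\ref{line:audit} is reached. Hence that test does not flag.
\end{proof}

The next lemma is the main step. It shows that the work falls geometrically along the cascade.

\begin{lemma}[Geometric decay]\label{lem:decay}
If the tests are correct, then no element is charged while it is in $Y_H$.
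\end{lemma}
\begin{proof}
Consider any initial part of the execution, before an abort. For $0\le\ell<H$, let $a_\ell$ be the sum of the loads of the $\High_\ell$ and $\Low_\ell$ tests that have flagged. Put $a_H=0$ and $a_{-1}=2Nm$. The latter bounds the total weight charged in line~\ref{line:answer}. For $0\le\ell<H$, consider the potential
\[
\Psi_\ell=\sum_{c\in\calC}\big(w_\ell(c)-y_{\ell+1}(c)\big)^2.
\]
It starts at zero and changes in four ways.

\emph{Operations of level $\ell$.} Before any token is dropped, a push changes $\Psi_\ell$ by $2\lambda D_\ell(Q)+\lambda^2|Q|$. Dropping cannot increase $\Psi_\ell$, because $y_{\ell+1}\le H-\ell$. A pop that removes $p$ tokens of level $\ell$ changes $\Psi_\ell$ by at most $-2\lambda D_\ell(B)+\lambda^2p$, since cells with empty stacks contribute nonpositive terms to the gap. Every popped token was pushed earlier, so the quadratic terms total at most $2\lambda^2M=2\lambda\eta N$ per push. By \eqref{eq:flag}, the linear terms total at most $-4\lambda\eta a_\ell$. Every load is at least $N$, so the net change is at most $-2\lambda\eta a_\ell$.

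\emph{Pushes of level $\ell+1$.} Each raises $\Psi_\ell$ by at most $2\lambda y_{\ell+1}(Q)+\lambda^2M\le3\lambda L_{\ell+1}(Q)$.

\emph{Pops of a level $j>\ell$.} On $B$, such a pop applies $w\mapsto\max(w-\lambda,0)$ to both $w_\ell$ and $w_{\ell+1}$. This map is $1$-Lipschitz, so the terms with $c\notin Y_{\ell+1}$ do not grow. At most $N_B$ other terms change, each by at most $2H\lambda$. The increase is at most $2H\lambda L_j(B)$.

\emph{Retirements, moves and deletions.} These raise $\Psi_\ell$ by at most $2H$ per unit of weight changed in $w_\ell$ or $y_{\ell+1}$. The weight retired from $w_j$ is at most $(a_{j-1}+a_j)/\Lambda$. At most $a_{\ell-1}/\Lambda$ elements enter $Y_{\ell+1}$, and each leaves at most once. So the weight changed is at most $3(a_{\ell-1}+a_\ell+a_{\ell+1})/\Lambda$.

We add these bounds, use $\Psi_\ell\ge0$, and divide by $2\lambda\eta$. With $\alpha=\frac{3H}{\Lambda\lambda\eta}=\frac{\eta}{24H}$, this gives
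\[
a_\ell\le\frac{3H}{2\eta}\sum_{j>\ell}a_j+\alpha(a_{\ell-1}+a_\ell+a_{\ell+1}).
\]
We claim that $a_\ell\le2\alpha a_{\ell-1}$. This is clear for $\ell=H$. If it holds for all levels above $\ell$, then $\sum_{j>\ell}a_j\le4\alpha a_\ell$. The inequality then gives $a_\ell\le\frac14a_\ell+\alpha a_{\ell-1}+\frac14a_\ell$, which proves the claim.

Consequently $a_{H-1}\le2^{-H}\cdot2Nm<N$, so no test of level $H-1$ has flagged. These are the only tests that involve $Y_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Index the tokens of weight $1$ by insertion slots. Index a stack token by its query, its level, the number of its push within the while loop, and its query slot. Then $|\Omega|=M+mH^2M/\lambda$, and the number of tests is $\bigO{mH^2/\lambda}$. A token that is not currently present has coefficient zero. The sampling rate of Lemma~\ref{lem:test} is
\[
\rho=\frac{\sqrt k}{N}\cdot\poly\left(\frac1\eps,\log\frac{mM}{\delta}\right).
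\]
If $\rho>1$, we mark all $M<\rho M$ insertion slots and answer exactly. Otherwise we mark the slots of the held tokens, drawing the coins for the stack tokens of a query just before that query.

The process on all cells is determined by the test outcomes and the adversary's randomness. So Lemma~\ref{lem:test} applies, and Lemmas~\ref{lem:accuracy} and~\ref{lem:decay} show that all answers are accurate and there is no abort.

For each held token that is present, we store its cell, its level and its number of charges. For a stack token, we also store the number of tokens above it, as in sample-and-hold with deletions \cite{CCD12}; sampling with fresh coins is also used for robustness in \cite{CGNS26}. A push on its stack increments this number, and the token is dropped if the number reaches $(H-\ell)/\lambda$. A pop decrements the number, or removes the token if the number is zero. Within a stack, lower tokens have at least as many charges as higher ones. Retirement therefore removes a bottom segment and does not change the number for any survivor. Thus each held token can be maintained without knowing the others.

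By the last assertion of Lemma~\ref{lem:test}, applied to line~\ref{line:audit}, at most $\rho(4HM+N)$ held stack tokens survive each query. By Chernoff bounds, with probability $1-\delta/2$ there are $\bigO{\rho M}$ marked insertion slots and $\bigO{H^2\rho M}$ new held tokens per query. The cost is therefore $\bigO{H^2\rho M}=k^{3/2}\poly(1/\eps,\log(mM/\delta))$.
\end{proof}

\section{Robust Algorithm for Symmetric Norms}
In this section, we prove Theorem~\ref{thm:upper}. We may assume that $1/\eps$ is an integer between $64$ and $n$, since for smaller $\eps$ we can store $\bx$.

The algorithm uses $\poly(n)$ instances of Lemma~\ref{lem:test} and Theorem~\ref{thm:game} over time, with independent randomness and $\delta=1/\poly(n)$. We will check that the promises of each instance hold as long as no instance has failed. From the viewpoint of one instance, the stream adversary and all other instances together form an adversary that sees only its outputs, and that stops when another instance fails. A union bound then shows that, with high probability, no instance fails.

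\subsection{Subroutines for Counting Large Coordinates}
Fix powers of two $N\le M$ and put $k=M/N$. Fix $b\ge1$, an integer $J$, and positive numbers $\beta,v,v'$ with $2\beta<v\le v'\le J\beta$. All of these lie between $1/\poly(n)$ and $\poly(n)$. Let $\eps'=\eps/(C_0H^2)$ for a large constant $C_0$, and let $\gamma=\eps'\beta$. With $\bar\beta=\lceil\beta\rceil$ and $I=\{u\in\mathbb{Z}:v\le|u|\le v'\}$, define
\[
f(u)=\frac1{\bar\beta}\big|\{o\in\{0,\ldots,\bar\beta-1\}:u-o\in I\}\big|,\qquad F(\bx)=\sum_if(x_i).
\]
The function $f$ is $(1/\beta)$-Lipschitz on the integers. It vanishes when $|u|\le v-\beta$, and equals $1$ when $v+\beta\le|u|\le v'-\beta$.

A \emph{counter} reads every update, but is \emph{invoked} only at times chosen by the adversary. Let $\bx_1,\bx_2,\ldots$ be the vectors at these at most $m$ times, and let $\bx_0=\mathbf 0$. The adversary promises:
\begin{itemize}
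\item[(P1)] $\cnt_{\bx_t}(v-2\beta)\le N$ for all $t$;
\item[(P2)] $\bx_t-\bx_{t'}$ is $(M,b,\gamma)$-readable for all $t,t'$.
\end{itemize}
Nothing is assumed about the vector between invocations.

\begin{lemma}[Robust counter]\label{lem:counter}
There is a counter that, with high probability, returns $F(\bx_t)\pm\eps N$ at every invocation and uses $bk^{3/2}\poly(J,1/\eps,\log n)$ bits.
\end{lemma}

We set up three ingredients before giving the proof.

\paragraph{Averaging over seeds.}
We define our quantities for all seeds of Lemma~\ref{lem:read}, although the algorithm runs only a few of them. For a quantity $X^r$, write $\langle X\rangle=M\cdot\E_rX^r$. Thus $\langle\sum_{i\in U_r}g(i)\rangle=\sum_ig(i)$ for every function $g$.

Call a seed \emph{good} at a given moment if the conclusion of Lemma~\ref{lem:read}(3) holds for all differences $\bx_t-\bx_{t'}$ so far, and that of Lemma~\ref{lem:read}(2) holds for all the sets $\bar R_\tau$ defined below. In \emph{every} execution, the fraction of bad seeds is $\bigO{m^2\zeta}$. Adaptivity is irrelevant here, because this is a count over all of $\calR$. Our quantities satisfy $|X^r|\le n$, so we can choose $\zeta=1/\poly(n)$ such that bad seeds contribute at most $\eps'$ to any $\langle X\rangle$.

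\paragraph{Restricting to recent changes.}
Let $\tilde\bd_t^r=\Read_r(\bx_t-\bx_{t^-})$. For a good seed, a coordinate $i\in U_r$ outside the support of $\tilde\bd_t^r$ has $|f(x_{t,i})-f(x_{t^-,i})|\le\eps'$. By (P1), this difference is nonzero for at most $2N$ coordinates of $[n]$. Hence
\begin{equation}\label{eq:last}
F(\bx_t)-F(\bx_{t^-})=\avg{\sum_{i\in\supp\tilde\bd^r_t}f(x_{t,i})}-\avg{\sum_{i\in\supp\tilde\bd^r_t}f(x_{t^-,i})}\pm\bigO{\eps'N}.
\end{equation}
We use a separate structure for each of the two averages and each value of $t-t^-$. Fix one of these at most $2H$ structures. Its intervals $[t^-,t]$ are disjoint. Call them \emph{episodes}, and number them $j=1,2,\ldots$.

For episode $j$, let $S_j^r=\supp\tilde\bd^r_t$. For the first average put $\bu_j=\tilde\bu_j^r=\bx_t$. For the second put $\bu_j=\bx_{t^-}$ and $\tilde\bu_j^r=\bx_t-\tilde\bd_t^r$. For a good seed, $\tilde\bu_j^r$ and $\bu_j$ differ by at most $\gamma$ on $U_r$. Put $\bu_0=\mathbf 0$. At the end of episode $j$, the structure must estimate $\langle\sum_{i\in S_j^r}f(u_{j,i})\rangle$.

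\paragraph{Blacklists.}
For each episode index $\tau\ge0$ and each seed $r$, we define a set $R_\tau^r$ that is initially empty. At the end of episode $j$, for each ancestor $\tau$ of $j$, let
\[
C^r=\{i\notin R_\tau^r:\ |\Read_r(\bu_j-\bu_\tau)_i|\ge v-3\beta/2\},
\]
and test $\langle|C|\rangle\ge4N$. If the test flags, add $C^r$ to $R_\tau^r$ for every seed for which the result has size at most $K$.

Each $\tau$ has its own instance of Lemma~\ref{lem:test}. The tokens are the seeds, with weight $KM/|\calR|$ and coefficient $|C^r|/K$. We use $\eta=1/10$, $E=N$ and $\Lambda=k+1$, and abort at flag number $k+1$. With high probability, $k^{3/2}\polylog n$ seeds are held. (If the holding probability would exceed $1$, we hold all seeds and test exactly.) A flag implies $\langle|C|\rangle\ge3N$, and no flag implies $\langle|C|\rangle\le5N$.

Let $O_\tau=\{i:|u_{\tau,i}|>\gamma\}$, which has size at most $M$ by (P2). Let $\bar R_\tau$ be the union of $O_\tau$ with the sets $\{i:|u_{j,i}|\ge v-2\beta\}$ over the episodes $j$ in which the test for $\tau$ has flagged. By (P1), $|\bar R_\tau|\le M+(k+1)N\le3M$.

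\begin{lemma}\label{lem:black}
If these tests are correct, then none aborts, and $R_0^r$ stays empty. After the tests of episode $j$, every ancestor $\tau$ of $j$ satisfies
\begin{equation}\label{eq:rare}
\avg{\big|\{i\in U_r\setminus R_\tau^r:\ |u_{j,i}-u_{\tau,i}|\ge v-\beta-2\gamma\}\big|}\le6N.
\end{equation}
\end{lemma}
\begin{proof}
For a good seed, each $i\in C^r$ has $|u_{j,i}-u_{\tau,i}|\ge v-3\beta/2-\gamma$. So either $i\in O_\tau$ or $|u_{j,i}|\ge v-2\beta$. Everything that a good seed tries to blacklist therefore lies in $\bar R_\tau\cap U_r$, and the size limit never stops it.

By (P1), each flag increases $\langle|R_\tau\cap O_\tau|\rangle$ by at least $3N-N-\eps'\ge N$. This quantity is at most $|O_\tau|\le kN$, so there are at most $k$ flags. There are none for $\tau=0$, since $O_0$ is empty.

Finally, consider the set in \eqref{eq:rare} for a good seed. It is contained in $C^r$ if the test did not flag, and it is empty if the test flagged.
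\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
After the tests of episode $j$, define for each ancestor $\tau$ of $j$
\[
F_\tau=\avg{\sum_{i\in S_j^r\setminus R_\tau^r}f(u_{j,i}-u_{\tau,i})}.
\]
The structure must estimate $F_0$, and $F_j=0$. So it suffices to estimate $F_{\tau^-}-F_\tau$ for each ancestor $\tau\ge1$. Let
\[
P_\tau^r=\supp\Read_r(\bu_\tau-\bu_{\tau^-})\ \cup\ R_\tau^r\ \cup\ R_{\tau^-}^r.
\]
This set only grows, and has at most $3K$ elements. For a good seed, each $i\in S_j^r\setminus P_\tau^r$ appears in both $F_{\tau^-}$ and $F_\tau$. Its two summands differ by at most $\eps'$, and both vanish unless $i$ is counted in \eqref{eq:rare}. Therefore
\begin{equation}\label{eq:first}
F_{\tau^-}-F_\tau=G_{\tau,\tau^-}-G_{\tau,\tau}\pm\bigO{\eps'N},
\qquad
G_{\tau,\sigma}=\avg{\sum_{i\in S_j^r\cap(P_\tau^r\setminus R_\sigma^r)}f(u_{j,i}-u_{\sigma,i})}.
\end{equation}

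\emph{The game.} For each $\tau\ge1$ and $\sigma\in\{\tau^-,\tau\}$, we estimate $G_{\tau,\sigma}$ by one intersection game. It has one query for each episode with ancestor $\tau$. Its cells are triples $(r,i,z)\in\calR\times[n]\times\mathbb{Z}$.

Suppose that at the end of such an episode, $i$ lies in $P_\tau^r\setminus R_\sigma^r$ for the first time, and let $\bx$ be the current vector. We put $z_0=x_i-\Read_r(\bx-\bu_\sigma)_i$ and insert the cells $(r,i,z_0+o)$ for $0\le o<\bar\beta$. We delete them if $i$ later joins $R_\sigma^r$. The query of episode $j$ is
\[
Q=\{(r,i,z):\ i\in S_j^r,\ \tilde u_{j,i}^r-z\in I\}.
\]
With $\chi=\bar\beta|\calR|/M\ge1$, the definition of $f$ gives
\[
\frac{|Q\cap Z|}{\chi}=\avg{\sum_{i\in S_j^r\cap(P_\tau^r\setminus R_\sigma^r)}f(\tilde u^r_{j,i}-z_0)},
\]
where $z_0$ depends on $r$ and $i$. For a good seed, the argument of $f$ is within $2\gamma$ of $u_{j,i}-u_{\sigma,i}$. By \eqref{eq:rare} for $\sigma$, the right side is at most $8N$ and equals $G_{\tau,\sigma}\pm\bigO{\eps'N}$.

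Give each seed $8KJ\bar\beta$ insertion slots, filled in order of insertion. Give it equally many query slots, filled in order of $i$ and of the element of $I$. These suffice because $|I|\le2J\bar\beta$. The game then has $8KJM\chi$ slots and intersection bound $8N\chi$, and the ratio of the two is $KJk$. Theorem~\ref{thm:game}, with accuracy $\eps'$, estimates $G_{\tau,\sigma}$ within $\bigO{\eps'N}$ at cost $k^{3/2}\poly(J,1/\eps,\log n)$. Here we use $\log|\calR|\le\polylog n$.

Summing \eqref{eq:first} over the ancestors of $j$, and then \eqref{eq:last} over the ancestors of $t$, gives $F(\bx_t)$ within $\bigO{H^2\eps'N}\le\eps N$.

\emph{Implementation and space.} We store a cell $(r,i,z)$ as $r$, $i$ and the current value of $x_i-z$, which we maintain exactly as updates arrive. Neither $x_i$ nor $z$ needs to be known. A stored cell also runs the sketch of its seed during each episode. This gives $\tilde\bd_t^r$, and hence decides whether the cell lies in $Q$.

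A marked query slot runs the sketch of its seed during its episode. This yields the coordinate $i$ and the value $x_i-z$ of the cell in that slot.

The insertion slots of the two games for $\tau$ are marked at the invocation that defines $\bu_{\tau^-}$, or at the start if $\tau^-=0$. They run their sketches from then on. By linearity, a constant number of saved sketch states, together with the flags, lets each of them maintain $R^r_{\tau^-}$, $R_\tau^r$ and $P_\tau^r$. The value of a newly inserted cell is $\Read_r(\bx-\bu_\sigma)_i-o$, which is also available. The held seeds of the blacklist test for $\tau$ run in the same way from the invocation that defines $\bu_\tau$.

We discard the test and the games for $\tau$ once $\tau$ ceases to be an ancestor of the current episode. Thus $\bigO{H^3}$ instances exist at any time, and each mark, stored cell or held seed takes $b\poly(1/\eps,\log n)$ bits.
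\end{proof}

\subsection{Achieving Multiplicative Error}
We first estimate the norm when an upper bound $A$ on it is known. The counters are invoked from large counts to small ones, so that each scale certifies the promise (P1) for the next. Normalize the norm so that $\Phi(1)=1$.

\begin{lemma}\label{lem:additive}
Let $1\le A\le\poly(n)$, and suppose that $\|\bx\|\le A$ at every invocation. Within the space bound of Theorem~\ref{thm:upper}, one can robustly return a value in $[\|\bx\|,\|\bx\|+16\eps A]$ at every invocation.
\end{lemma}
\begin{proof}
Let $h=\lfloor\log_2n\rfloor+1$. For each power of two $N\le n$, let $B_N$ be $A/\Phi(N)$ rounded up to a power of two, and let $\beta_N=\eps B_N/h^2$. For each multiple $v$ of $\beta_N$ in $(2\beta_N,3B_N]$, run a counter with count bound $2N$, accuracy $\eps/2$, $\beta=\beta_N$ and $v'=B_N/\eps+\beta_N$. We may take $J=h^2/\eps^2+1$.

\emph{Promise (P2) and space.} Let $\gamma$ be the precision of this counter. Then $\mu=16B_N/\gamma$ is $\poly(1/\eps,\log n)$ and does not depend on $N$ or $A$. Put $\kappa=\kappa_\calX(\mu)$, and let $M$ be the power of two in $[2\kappa N,4\kappa N)$.

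A difference $\bd$ of two invoked vectors has norm at most $2A$. If $j$ of its entries exceed $\gamma/8$ in absolute value, then $\Phi(j)\le16A/\gamma\le\mu\Phi(N)$, so $j\le M$. The squares of the other entries sum to at most
\[
N\gamma^2+\sum_{j>N}\frac{4A^2}{\Phi(j)^2}
\le N\gamma^2+4B_N^2\sum_{N<j\le n}\frac{s_\calX N}{j}
\le N\gamma^2(1+\mu^2s_\calX\ln n).
\]
So (P2) holds with $b=1+\mu^2s_\calX\ln n/\kappa$. By Lemma~\ref{lem:norms}(3), $b=\bigO{\mu^2s_\calX\ln n/\kappa}$. By Lemma~\ref{lem:counter}, each of the $\poly(1/\eps,\log n)$ counters uses $s_\calX\sqrt\kappa\poly(1/\eps,\log n)$ bits.

\emph{Reconstruction.} If $j\ge1$ entries of $\bx$ exceed $B_N/\eps$ in absolute value, then $\Phi(j)<\eps\Phi(N)$, and so $j<\eps N$ by Lemma~\ref{lem:norms}(2). Hence a counter returns a value $\hat C(N,v)$ with
\begin{equation}\label{eq:count}
\cnt_\bx(v+\beta_N)-2\eps N\le\hat C(N,v)\le\cnt_\bx(v-\beta_N)+2\eps N.
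\end{equation}
We define $\hat x_j$ for $j\in[N,2N)\cap[n]$, taking $N$ in decreasing order. Put $\hat x_{2N}=0$ if $2N>n$. Invoke exactly those counters $(N,v)$ with $v>\hat x_{2N}+2\beta_N$. Let $\hat x_j=v+\beta_N$ for the smallest such $v$ with $\hat C(N,v)<j-2\eps N$.

Write $j^\flat=\lceil(1-4\eps)j\rceil$. We claim that $\hat x_j$ is well defined and that
\begin{equation}\label{eq:order}
x_j^*\le\hat x_j\le x^*_{j^\flat}+4(h-\log_2N)\beta_N.
\end{equation}
Assume this for the larger scales. Then either $2N>n$ or $\hat x_{2N}\ge x^*_{2N}$, so (P1) holds for every counter that we invoke. The left inequality of \eqref{eq:count} shows that $\cnt_\bx(\hat x_j)<j$, which gives the lower bound.

For the upper bound, let $a=\max(x^*_{j^\flat},\hat x_{2N})$. Since $j^\flat\le(2N)^\flat$ and $\beta_N$ is nonincreasing in $N$, we have $a\le x^*_{j^\flat}+4(h-\log_2N-1)\beta_N$. Take the multiple $v$ of $\beta_N$ in $(a+2\beta_N,a+3\beta_N]$. As $j^\flat\ge N/2$, we have $x^*_{j^\flat}\le2B_N$ and hence $v\le3B_N$. So this counter is invoked. Moreover $\cnt_\bx(v-\beta_N)\le j^\flat-1<j-4\eps N$, so $\hat C(N,v)<j-2\eps N$. Thus $\hat x_j\le a+4\beta_N$, which proves \eqref{eq:order}.

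The vector $\by=(x^*_{j^\flat})_{j\le n}$ has $\cnt_\by\le\cnt_\bx/(1-4\eps)$. By Lemma~\ref{lem:norms}(1) and the triangle inequality,
\[
\|\bx\|\le\|\hat\bx\|\le\frac{\|\bx\|}{1-4\eps}+4h\sum_N\beta_N\Phi(N)\le\|\bx\|+8\eps A+8\eps A.
\]
The vector $\hat\bx$ consists of $\poly(1/\eps,\log n)$ constant runs, and we return its norm.
\end{proof}

We remove the bound $A$ by the top-down search over scales of \cite{GLW26b}.

\thmupper*
\begin{proof}
Every nonzero frequency vector has $1\le\|\bx\|\le A_{\max}$ for some power of two $A_{\max}=\poly(n)$. Run Lemma~\ref{lem:additive} for $A=1,2,4,\ldots,A_{\max}$. After each update, start by invoking scale $A_{\max}$.

If scale $A$ returns at most $A/2$, then $\|\bx\|\le A/2$. In that case we invoke scale $A/2$, or output $0$ if $A=1$. Otherwise $\|\bx\|\ge A/2-16\eps A\ge A/4$, and we output the returned value, whose relative error is at most $64\eps$. Each scale is invoked only when its promise holds. Rescaling $\eps$ proves the first bound, and Lemma~\ref{lem:norms}(3) gives the second.
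\end{proof}

\corcotype*
\begin{proof}
For $a\le b$, apply the cotype inequality to the indicator vectors of $\lfloor b/a\rfloor$ disjoint sets of size $a$. This gives $\lfloor b/a\rfloor^{1/q}\Phi(a)\le C\Phi(b)$, so $\kappa_\calX(\mu)\le(C\mu)^q+1$. For $L_p$ with $p>2$, we have $\Phi(j)=j^{1/p}$, so $s_\calX=n^{1-2/p}$ and $\kappa_\calX(\mu)\le\mu^p$.
\end{proof}

\section{Lower Bound for a Symmetric Norm}
In this section, we prove Theorem~\ref{thm:lower}. For large $k$, set
\[
N=\lfloor10^{-7}\sqrt k\rfloor,\quad W=kN,\quad R=100k,\quad T=k^2,\quad p_0=\frac1{100k},\quad p_1=\frac{100}k.
\]
The coordinates are the pairs in $[W]\times[R]$, so $n=WR$. We call the elements of $[W]$ \emph{users}. Fix an algorithm with $S$ bits of memory and a free read-only random string. Assume that, against every adversary, each estimate is within a factor $1\pm\frac1{10}$ of the norm with probability at least $2/3$.

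\subsection{The Adversary}
Each user $u$ is independently \emph{real} or a \emph{decoy}, with probability $1/2$ each, and has a uniform key $z_u\in[R]$. For $t\in[T]$, draw $\pi_t$ uniformly from $[p_0,p_1]$, and then draw independent bits $c_{t,u}$ with mean $\pi_t$. Put $c_{0,u}=1$. For $0\le t\le T$, draw independent uniform symbols $Y_{t,u}\in[R]$. All users start \emph{active}, with score zero. The symbol of user $u$ in round $t$ is
\[
X_{t,u}=\begin{cases}z_u&\text{if $u$ is real and active, and $c_{t,u}=1$,}\\ Y_{t,u}&\text{otherwise.}\end{cases}
\]
In round $0$, the adversary inserts the items $(u,X_{0,u})$, which are never deleted. In round $t\in[T]$, it does the following.
\begin{enumerate}
\item It inserts the items $(u,X_{t,u})$. It sets $a_t=1$ if the estimate is then at least $3.6N$, and $a_t=0$ otherwise. It then deletes these items.
\item It adds $a_t\cdot\frac{c_{t,u}-\pi_t}{k\pi_t(1-\pi_t)}$ to the score of every active user $u$.
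\item It \emph{retires} every user whose score exceeds $1000\sqrt k$. Such a user is never active again.
\end{enumerate}
The stream has length $(2T+1)W=\bigO{n^{7/5}}$. Let $D_t=|\{u:X_{t,u}=X_{0,u}\}|$. When $a_t$ is read, $\bx$ has $D_t$ entries equal to $2$ and $\|\bx\|_1=2W$. Hence
\begin{equation}\label{eq:value}
\|\bx\|_\calX=3N+\min(N,D_t).
\end{equation}

\subsection{Few Real Users Are Retired}
Write $h^2(P,Q)=\frac12\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$ for the squared Hellinger distance. We use the standard bounds $h^2(P,Q)\le\mathrm{KL}(P\|Q)$ and $P(\mathcal E)\le2Q(\mathcal E)+4h^2(P,Q)$ for any event $\mathcal E$. We also use Jayram's inequality for distributions with the cut-and-paste property.

\begin{theorem}[\cite{Jay09}; see also \cite{BGM16}]\label{thm:jay}
There is an absolute constant $C$ with the following property. Let $P_J$, for $J\subseteq\{0,\ldots,\ell\}$, be distributions on a finite set of the form $P_J(\sigma)=\prod_{j=0}^\ell f_j(\sigma,\mathbf 1[j\in J])$, with $f_j\ge0$. Then $h^2(P_{\{0,\ldots,\ell\}},P_\emptyset)\le C\sum_jh^2(P_{\{j\}},P_\emptyset)$.
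\end{theorem}

Let $\omega$ consist of all the randomness other than the symbols $Y_{t,u}$, including the algorithm's random string. Let $\Sigma_t$ consist of the memory after round $t$ together with $a_1,\ldots,a_t$, and let $\Sigma_{-1}$ be the initial state. Given $\omega$, the scores are functions of the bits $a_t$. So $\Sigma_t$ is a function of $\Sigma_{t-1}$ and $Y_t=(Y_{t,u})_u$. For $0\le t\le t'\le T$, define
\[
I_\omega(u,t,t')=I(Y_{t,u};\Sigma_{t'}\mid\Sigma_{t-1}),
\]
where the mutual information is computed for the fixed value $\omega$. Below, $\mathsf H$ denotes entropy in bits.

\begin{lemma}\label{lem:info}
For every $\omega$ we have $\sum_uI_\omega(u,0,0)\le S$, and for every $t'\in[T]$,
\[
\sum_{t=1}^{t'}(1-p_0)^{t'-t}\sum_uI_\omega(u,t,t')\le S+\frac1{p_0}.
\]
\end{lemma}
\begin{proof}
The symbols $Y_{t,u}$ are independent of each other and of $\Sigma_{t-1}$. Together with the Markov property, this gives
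\[
\sum_uI_\omega(u,t,t')\le I(Y_t;\Sigma_{t'}\mid\Sigma_{t-1})=\mathsf H(\Sigma_{t'}\mid\Sigma_{t-1})-\mathsf H(\Sigma_{t'}\mid\Sigma_t).
\]
For $t=t'=0$ this is at most $S$. The sum over the last $d$ values of $t\le t'$ telescopes to $\mathsf H(\Sigma_{t'}\mid\Sigma_{t'-d})\le S+d$. Average this bound over $d\ge1$ with weights $p_0(1-p_0)^{d-1}$, using all $t\in[t']$ when $d>t'$.
\end{proof}

\begin{lemma}\label{lem:retire}
The expected number of retired real users is at most $2\cdot10^{-4}W+\bigO{S+k}$.
\end{lemma}
\begin{proof}
If $u$ is a decoy, then its bits $c_{t,u}$ do not affect the stream. Its score is therefore a martingale. Each increment has variance at most $\max_{\pi\in[p_0,p_1]}\frac1{k^2\pi(1-\pi)}\le200/k$. By Kolmogorov's maximal inequality, $u$ is retired with probability at most $200k/(10^6k)=2\cdot10^{-4}$.

We compare a real user with a decoy. Fix $u$, and fix all of $\omega$ except the type of $u$. Let $0=t_0<\cdots<t_\ell$ be the rounds with $c_{t,u}=1$, and put $t_{\ell+1}=T+1$. Let $P_J$ be the law of
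\[
(\Sigma_{t_1-1},\ldots,\Sigma_{t_{\ell+1}-1})
\]
when $u$ uses its key, if active, in the rounds $t_j$ with $j\in J$, and uses $Y_{t,u}$ otherwise. Thus $P_\emptyset$ is the law for a decoy, and $P_{\{0,\ldots,\ell\}}$ is the law for a real user. Let $h_u^2$ be their squared Hellinger distance. Whether $u$ is retired is the same function of $\Sigma_T$ in both cases, so
\begin{equation}\label{eq:real}
\Pr[u\text{ is retired}\mid u\text{ is real}]\le4\cdot10^{-4}+4\,\E h_u^2.
\end{equation}

Each $P_J$ is the law of a Markov chain whose $j$-th transition depends on $J$ only through whether $j\in J$. So Theorem~\ref{thm:jay} applies. The laws $P_{\{j\}}$ and $P_\emptyset$ differ in one transition. That transition is unchanged if $u$ is already retired, and otherwise it is conditioned on $Y_{t_j,u}=z_u$. Averaging over the uniform key gives
\[
\E_{z_u}h^2(P_{\{j\}},P_\emptyset)\le\E_{z_u}\mathrm{KL}(P_{\{j\}}\|P_\emptyset)\le I_\omega(u,t_j,t_{j+1}-1),
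\]
where $u$ is a decoy in $\omega$ on the right. For $j=0$, data processing bounds the right side by $I_\omega(u,0,0)$.

When $u$ is a decoy, $I_\omega(u,t,t')$ does not depend on the bits $c_{\cdot,u}$, so we may average over them separately. Given $\pi_1,\ldots,\pi_T$, a pair $1\le t\le t'$ has the form $(t_j,t_{j+1}-1)$ with probability at most $q_{t'}(1-p_0)^{t'-t}$, where $q_{t'}=p_1^2$ for $t'<T$ and $q_T=p_1$. Dropping the condition that $u$ is a decoy costs a factor of $2$. Hence
\[
\E h_u^2\le2C\,\E_\omega\Big[I_\omega(u,0,0)+\sum_{1\le t\le t'\le T}q_{t'}(1-p_0)^{t'-t}I_\omega(u,t,t')\Big].
\]
By Lemma~\ref{lem:info},
\[
\sum_u\E h_u^2\le2C\big(S+(Tp_1^2+p_1)(S+1/p_0)\big)=\bigO{S+k}.
\]
Multiply \eqref{eq:real} by $1/2$ and sum over $u$ to finish the proof.
\end{proof}

\subsection{Accuracy Forces Large Scores}

\thmlower*
\begin{proof}
We first compute $s_\calX$. Let $\psi(j)=\Phi(j)/\sqrt j=\min(\sqrt j,N/\sqrt j)+\sqrt j/k$. This function increases up to $j=N$. For $b\ge N$ and $a\le b$, we have $\psi(b)\ge2\sqrt{N/k}$, and hence $\psi(a)\le\sqrt N+\sqrt b/k\le(\sqrt k/2+1)\psi(b)$. Thus $s_\calX\le k$. The choice $a=N$, $b=W$ gives $s_\calX\ge k/4$.

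Now suppose that $S\le c_0W$ for a sufficiently small constant $c_0$. Since $k=o(W)$, Lemma~\ref{lem:retire} bounds the expected number of retired real users by $W/200$. With probability at least $0.96$, fewer than $W/8$ real users are retired. With probability at least $0.99$, there are at least $3W/8$ real users. So at the start of any given round, at least $W/4$ real users are active with probability at least $0.95$. This event is independent of the value $\pi_t$ for that round.

Let $g_t(p)$ be the mean of $a_t$ when the adversary plays the first $t-1$ rounds as above and then uses $\pi_t=p$. The guarantee of the algorithm applies to each such adversary.
\begin{itemize}
\item For $p=p_0$, we have $\E D_t\le W(p_0+1/R)=N/50$. So $D_t\le N/5$ with probability at least $0.9$. In that case a correct estimate is at most $1.1\cdot3.2N<3.6N$, by \eqref{eq:value}. Hence $g_t(p_0)\le\frac13+0.1$.
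\item For $p=p_1$, if $W/4$ real users are active, then $D_t$ dominates a binomial variable of mean at least $25N$. By Chebyshev's inequality, $D_t\ge N$ with probability at least $0.95$. In that case a correct estimate is at least $3.6N$. Hence $g_t(p_1)\ge\frac23-0.1$.
\end{itemize}
Therefore $g_t(p_1)-g_t(p_0)\ge1/10$.

Given the past, the algorithm's random string and $Y_t$, the bit $a_t$ is a function of the bits $c_{t,u}$ of the active users. Differentiating their product distribution gives
\[
g_t'(p)=\E\Big[a_t\sum_{u\text{ active}}\frac{c_{t,u}-p}{p(1-p)}\ \Big|\ \pi_t=p\Big].
\]
Since $\pi_t$ is uniform, the expected total score added in round $t$ is
\[
\frac{g_t(p_1)-g_t(p_0)}{k(p_1-p_0)}\ge\frac1{1000}.
\]
The expected sum of the final scores is thus at least $10^{-3}k^2$.

On the other hand, one round adds at most $1/(kp_0)=100$ to a score, and the score of a retired user never changes. So the sum of the final scores is always at most $W(1000\sqrt k+100)\le1.1\cdot10^{-4}k^2$. This contradiction shows that $S>c_0W=\Omega(k^{3/2})$.
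\end{proof}

\end{document}
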